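# Gibbs Sampling Beyond the Prange Threshold, and Hardness for Stable Samplers at All Low Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs sampling for Max-$k$-XORSAT on Erdős–Rényi hypergraphs of average degree $D\ge k$. Zhou, Shutty, Sellke and Jordan showed that Prange's algorithm and Decoded Quantum Interferometry (DQI) succeed when $D\tanh\beta<K_*(k)$, where $K_*(k)<k$ is the XORSAT threshold. We give polynomial-time samplers, one classical and one based on DQI, that go strictly beyond this threshold for every $k\ge3$ and $D\ge k$. For large $k$ they also cross the rank barrier $D\tanh\beta=k$. When $2k\le D\le k^2$, the relative margin is at least $\exp[-C(k^2/D+\ln k)\ln(D/k)]$. We also remove the upper limit on $\beta$ from their hardness theorem: for large $k$, stable samplers and Glauber dynamics fail at every $\beta\ge(1+\varepsilon)\sqrt{2\ln k/D}$. Finally, for every even $k$ and every $D$, we prove their prediction that stable samplers fail beyond the static transition.

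## 1 Introduction

Random XORSAT is a standard test of whether the geometry of a Gibbs measure determines the cost of sampling it. At low temperature the measure splits into distant clusters, but the constraints are linear, and Gaussian elimination is insensitive to distances.

Zhou, Shutty, Sellke and Jordan [ZSSJ26] proved results on both sides of this picture. For large $k$, stable algorithms cannot sample when
$$(1+\varepsilon)\sqrt{2\ln k/D}\le\beta\le\sqrt{k/(2D)}.$$
Yet two linear-algebraic algorithms sample at every
$$\beta<\beta_{\rm ALG}(k,D):=\tanh^{-1}\big(K_*(k)/D\big).$$
One is DQI [JSW+25] with the unambiguous state discrimination (USD) decoder of [CT23]. The other adapts Prange's method [Pra62]. Both select each clause independently with probability $\tanh\beta$, and both need the selected rows to be linearly independent. If $D\tanh\beta>k$, they select more rows than there are variables. We call this the *rank barrier*.

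Subsequent work has settled the power of local decoders on regular ensembles. Belief propagation with quantum messages reaches the tree reconstruction threshold $\beta_{\rm dyn}$ [JNZ26, ACF+26], building on [MPRP26], and no local decoder goes further [ACF+26]. Since $\beta_{\rm dyn}\approx\sqrt{2\ln k/D}$, this is far below $\beta_{\rm ALG}$ when $D\ll k^2/\ln k$. In that regime $\beta_{\rm ALG}$ is, to our knowledge, the best proved sampling threshold for the Erdős–Rényi ensemble.

We improve it by correlating the selection of the clauses that contain a common variable. Flipping that variable flips all of these clauses, so their joint law need only be correct up to a global sign. We use this freedom to select fewer rows, and then correct the variable by one heat-bath update.

On the quantum side, this amounts to measuring all the qubits of a parity check together, and that idea is not new. Fine-grained unambiguous measurements were introduced in [BC25] and aligned with parity checks, for optimization, in [SMR+26]. The closest work is that of Mandal, Shutty, Pfister and Jordan [MSPJ26], who apply *affine filtering measurements* to the checks of regular LDPC codes over i.i.d. pure-state channels. They note that dependencies among the checks may lower the threshold they compute. Our decoder is of their type. We contribute explicit measurements with proved savings for growing degree, a proof that the resulting global linear system has full rank, and a matching classical sampler.

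We also extend the obstruction to lower temperatures, a problem left open in [ZSSJ26]. Their proof uses a planted model, which stops describing the Gibbs measure at the static transition. Hardness past that transition was proved for dense models in [AMS22, AMS25], and for sparse models with $k=2$ in [HPP25] by comparison with the dense case. Our arguments work directly at fixed degree.

## 2 Main Results

An instance $H=(B,J)\sim\mathbb G_{\rm ER}(N,k,D)$ has $M=\lfloor ND/k\rfloor$ independent clauses
$$f_a(z)=J_a\prod_{i\in e_a}z_i,\qquad z\in\{\pm1\}^N.$$
Here $e_a$ is a uniform $k$-subset of $[N]$, $J_a$ is a uniform sign, and $B\in\mathbb F_2^{M\times N}$ is the incidence matrix. We put $H=-\sum_af_a$ and $\theta=\tanh\beta$, so that
$$\mu_{\beta,H}(z)\propto e^{-\beta H(z)}\propto\prod_a\big(1+\theta f_a(z)\big).$$
The measure $\mu_{\infty,H}$ is uniform on ground states. The parameters $k,D,\beta$ are fixed as $N\to\infty$, and "w.h.p." refers to this limit.

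We write $B_S$ for the submatrix of rows in $S$. We use two properties of the XORSAT threshold $K_*(k)$, for $k\ge3$; see [COKKR24] and [ZSSJ26, §3.2].

* If $S$ contains each row independently with probability $\theta<K_*(k)/D$, then $B_S$ has full row rank w.h.p.
* We have $K_*(k)/k\to1$ as $k\to\infty$. Also $K_*(k)<k$, because a positive fraction of the columns of $B$ are zero.

**Definition 2.1.** The *quantum decoding problem* at $\beta$ is to recover a uniformly random $d\in\ker B^T$ from
$$\bigotimes_a\big(\sqrt{1-\gamma}\,|d_a\rangle+\sqrt\gamma\,|1-d_a\rangle\big),\qquad \gamma=\tfrac12-\tfrac12\operatorname{sech}\beta .$$
We call $\beta$ *reachable* for $(k,D)$ if the following can all be done in polynomial time:

* solve this problem with average failure probability $o(1)$;
* sample $\mu_{\beta,H}$ by DQI with expected total variation error $o(1)$;
* sample $\mu_{\beta,H}$ classically with the same guarantee.

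In this language, [ZSSJ26] shows that every $\beta<\beta_{\rm ALG}$ is reachable.

**Theorem 2.2 (Sampling beyond the Prange threshold).**

(a) For every $k\ge3$ and $D\ge k$ there is $\beta^\sharp>\beta_{\rm ALG}(k,D)$ such that every $\beta<\beta^\sharp$ is reachable.

(b) Fix $\alpha>1$ and $c>\max\{\frac23,\frac{\alpha}{2\alpha-1}\}$. For all sufficiently large $k$ and all $\alpha k\le D\le k^2$, $\beta$ is reachable whenever
$$D\tanh\beta\le k\,(1+e^{-ck}).$$

(c) There is an absolute constant $C$ such that, for all sufficiently large $k$ and all $2k\le D\le k^2$, $\beta$ is reachable whenever
$$D\tanh\beta\le k\Big(1+\exp\Big[-C\Big(\frac{k^2}{D}+\ln k\Big)\ln\frac Dk\Big]\Big).$$

The margins are small. For $D=\alpha k$ the margin in (c) is $e^{-O(k\ln\alpha/\alpha)}$, and for $D\asymp k^2/\ln k$ it is $e^{-O(\ln^2k)}$. Remark 3.5 explains why an exponent of order $k^2/D$ is inherent in the construction. The classical and quantum algorithms reach the same temperatures, so we claim no quantum advantage.

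We now turn to hardness. Let $W_1$ be the Wasserstein distance for the metric $\|z-z'\|_1/N$, and let $H'$ be $H$ with one clause resampled. As in [ZSSJ26], an algorithm with output law $\mathcal A(H)$ is *$\iota$-stable* if $\mathbb E\,W_1(\mathcal A(H),\mathcal A(H'))\le\iota$. Define
$$\omega_N=\mathbb E\,W_1(\mu_{\beta,H},\mu_{\beta,H'}).$$
By the triangle inequality, every $\iota$-stable algorithm satisfies
$$\mathbb E\,W_1(\mu_{\beta,H},\mathcal A(H))\ge(\omega_N-\iota)/2. \tag{2.1}$$

**Theorem 2.3 (Hardness at all low temperatures).** There is an absolute $k_0$ such that for every $k\ge k_0$ and $D\ge k$ there is $\iota_*>0$ with the following property. For every $\beta\in[\sqrt{k/(2D)},\infty]$, we have $\liminf_N\omega_N\ge3\iota_*$. Hence every $\iota_*$-stable algorithm has expected $W_1$ error at least $\iota_*-o(1)$. For finite $\beta$ in this range, Glauber dynamics has mixing time $e^{\Omega(N)}$ w.h.p.

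Together with [ZSSJ26, Theorem 2.6], this gives hardness on the whole half-line $\beta\ge(1+\varepsilon)\sqrt{2\ln k/D}$ for $k\ge k_0(\varepsilon)$. For $D=\alpha k$ with $1<\alpha\le2$, the temperatures gained in Theorem 2.2(b) lie outside the earlier hardness window and are covered by Theorem 2.3.

Let $Z$ be the partition function. The static threshold $\beta_{\rm RSB}(k,D)$ is the largest $b$ such that $\mathbb E\ln Z=\ln\mathbb EZ+o(N)$ for all $\beta\le b$.

**Theorem 2.4 (Hardness beyond the static transition).** Let $k\ge2$ be even, $D>0$, and $\beta_{\rm RSB}(k,D)<\beta<\infty$. Then $\limsup_N\omega_N>0$. Hence, for some $\iota_*>0$, no $\iota_*$-stable algorithm has vanishing expected $W_1$ error.

We prove the three theorems in Sections 3, 4 and 5. Our results leave the following questions unanswered.

1. For $D=\alpha k$, can the rank barrier be crossed by a relative margin that stays positive as $k\to\infty$?
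2. Does Theorem 2.4 hold for all odd $k$, and with $\liminf$ in place of $\limsup$?
3. At fixed $k$, does hardness for stable samplers begin exactly at $\beta_{\rm dyn}(k,D)$?

## 3 Gibbs Sampling by Correlated Clause Selection

We first reduce sampling and decoding to a rank condition (§3.1). We then construct the local selection rules (§3.2) and verify the rank condition (§3.3–3.4).

### 3.1 Reducing Sampling and Decoding to a Rank Condition

Let $P_n(y)=2^{-n}\prod_{a\le n}(1+\theta y_a)$ on $\{\pm1\}^n$.

**Definition 3.1.** An *$n$-star scheme* is a joint law of $S\subseteq[n]$ and $y\in\{\pm1\}^n$ such that:

1. given $S$ and $y_S$, the other coordinates of $y$ are independent uniform signs;
2. the law $P'$ of $y$ satisfies $P'(y)+P'(-y)=P_n(y)+P_n(-y)$.

Its *saving* is $\Delta=n\theta-1-\mathbb E(|S|-1)_+$.

The basic example is *Prange's rule*: each index enters $S$ independently with probability $\theta$, and $y_S\equiv1$. It has $P'=P_n$ and $\Delta=-(1-\theta)^n$.

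Fix $n$ and an $n$-star scheme, and set
$$\eta=\frac1{400kD^3},\qquad U=\{1,\dots,\lfloor\eta N\rfloor\},\qquad V=[N]\setminus U.$$
The *trace* of clause $a$ is $e_a\cap U$. A clause with empty trace is *outer*. A vertex $u\in U$ is a *center* if it lies in exactly $n$ clauses and each of them has trace $\{u\}$. These $n$ clauses form its *star*. Different stars have no clause in common.

The classical sampler has three steps.

1. Draw $(S,y_S)$ with $S\subseteq[M]$, using the scheme on each star and Prange's rule on each remaining clause, all independently.
2. If $B_S$ has full row rank, draw $z'$ uniformly from the solutions of $f_a(z')=y_a$, $a\in S$. Otherwise take any $z'$.
3. Resample the spins at the centers from $\mu_{\beta,H}$, conditionally on all other spins, and output the result.

Step 2 is Gaussian elimination. In step 3 the centers are conditionally independent.

**Proposition 3.2.** Fix $B$, and let $\delta$ be the probability that $B_S$ lacks full row rank. The sampler has total variation error at most $2\delta$ on average over $J$. The quantum decoding problem can be solved efficiently with failure probability at most $\delta+o(1)$. In particular, $\beta$ is reachable if $B_S$ has full row rank w.h.p.

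*Proof.* For a law $Q$ on $\{\pm1\}^M$, let $\mathcal E(Q)$ be the law of $(J,z)$ when $z$ is uniform, $y\sim Q$ is independent of $z$, and $J_a=y_a\prod_{i\in e_a}z_i$. Under $\mathcal E(P_M)$, the conditional law of $z$ given $J$ is $\mu_{\beta,H}$.

Let $Q'$ be the law of $y$ in step 1, completed uniformly outside $S$. Condition on $(S,y_S)$ with $B_S$ of full row rank. Every $J$ then admits the same number of solutions, so $(J,z')$ is uniform on
$$\{(J,z):f_a(z)=y_a\text{ for all }a\in S\}.$$
This is also the conditional law of $(J,z)$ in $\mathcal E(Q')$. Thus the law of $(J,z')$ is within $\delta$ of $\mathcal E(Q')$.

Given the non-center spins, the signs $J$ on the star of $u$ are determined by $z_uy$, where $y$ is restricted to that star. Since $z_u$ is uniform, property 2 shows that $J$ and the non-center spins have the same joint law under $\mathcal E(Q')$ and $\mathcal E(P_M)$. After step 3, the law of $(J,\text{output})$ is therefore within $\delta$ of $\mathcal E(P_M)$. The two $J$-marginals are also within $\delta$, and the triangle inequality gives the bound $2\delta$.

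For decoding, note that $2\sqrt{\gamma(1-\gamma)}=\theta$. A Hadamard transform therefore takes the input to
$$\sum_y y^d\sqrt{P_M(y)}\,|y\rangle,\qquad y^d=\prod_ay_a^{d_a}.$$
This is a product state over the stars and the remaining clauses. The word $d$ has even weight on each star, so there $y^d=(-y)^d$. By property 2, a rotation in each plane $\operatorname{span}(|y\rangle,|-y\rangle)$, not depending on $d$, replaces $P_n$ by $P'$.

Next measure each star with the diagonal Kraus operators
$$|y\rangle\mapsto\sqrt{\Pr(S,y_S\mid y)}\,|y\rangle.$$
Measure the other qubits in the same way, using Prange's rule. The outcome has the law of step 1. By property 1, each qubit $a\notin S$ is left in the state proportional to $\sum_{y_a}y_a^{d_a}|y_a\rangle$, which reveals $d_a$. If $B_S$ has full row rank, the equations $B^Td=0$ determine the remaining bits.

All operations before elimination act on a bounded number of qubits, so they can be compiled efficiently with total error $o(1)$. Finally, by [ZSSJ26, Theorem 2.4], a decoder with failure probability $\delta'$ gives a DQI sampler whose error exceeds $\varepsilon$ with probability at most $\sqrt{\delta'}/\varepsilon$ over $J$. ∎

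### 3.2 Two Star Schemes

The first scheme changes only the law of $|S|$. Put $b_j=\binom nj\theta^j(1-\theta)^{n-j}$.

**Lemma 3.3.** Let $m\ge1$ and $n\ge2m+1$, and write
$$(1-u)u^m(2-u)^m=\sum_jc_ju^j.$$
Suppose $\epsilon>0$ satisfies $b_j+\epsilon c_j\ge0$ for all $j$. Choose $|S|=j$ with probability $b_j+\epsilon c_j$, choose $S$ uniformly of that size, and set $y_S\equiv1$. This is a star scheme with saving $\epsilon-(1-\theta)^n$. The value
$$\epsilon=\frac{\min_{m\le j\le2m+1}b_j}{2\cdot3^m}$$
is always allowed.

*Proof.* The $c_j$ sum to zero, and
$$\mathbb E(1+t)^{|S|}=(1+\theta t)^n-\epsilon\,t(1-t^2)^m.$$
For $|T|=\ell$, the coefficient of $t^\ell$ is
$$\binom n\ell\Pr(T\subseteq S)=\binom n\ell\,\mathbb E\prod_{a\in T}y_a.$$
The perturbation is odd in $t$, so $P'$ and $P_n$ have the same Fourier coefficients of even degree. This is property 2.

The coefficient of $t$ gives $\mathbb E|S|=n\theta-\epsilon$, and $c_0=0$ gives $\Pr(S=\emptyset)=(1-\theta)^n$. The value of the saving follows. The last claim holds because $\sum_j|c_j|\le2\cdot3^m$. ∎

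The second scheme is much better when $\theta$ is small. It approximates an odd perturbation of $P_n$ from below, and handles the remainder by prescribing every clause of the star.

**Lemma 3.4.** There is an absolute $C_0$ such that, for $0<\theta\le\frac12$ and $n\ge2$, some $n$-star scheme has
$$\Delta\ge\exp\big[-C_0(n\theta^2+\ln n)\ln(1/\theta)\big]-2(1-\theta)^n.$$

*Proof.* Let $h=\sum_ay_a$ and $\Lambda=(1-\theta^2)^{n/2}$. Then
$$P_n(y)=\Lambda2^{-n}e^{\beta h},\qquad \Lambda\ge e^{-n\beta^2/2},\qquad \theta\le\beta\le2\theta.$$
Let $\ell$ be the least even integer with $\ell\ge13n\beta^2+\ln(8n)$, and define
$$Q(y)=-h\sum_{i=0}^\ell\frac{(-\beta h)^i}{i!},\qquad \rho(y)=-he^{-\beta h}-Q(y).$$
Since $\ell$ is even, the Lagrange remainder formula gives
$$0\le\rho\le ne^{\beta|h|}\frac{(\beta|h|)^{\ell+1}}{(\ell+1)!}\le ne^{-\ell}e^{4\beta|h|},$$
where the last step uses $x^r/r!\le e^{ex-r}$. Hoeffding's lemma gives $\mathbb E_{P_n}e^{4\beta|h|}\le2e^{12n\beta^2}$. Hence
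$$\mathbb E_{P_n}\rho\le\Lambda/4. \tag{3.1}$$

Write $Q$ as a multilinear polynomial in $y$. Let $q(S)$ be its value at the point $\tilde y$ with $\tilde y_a=1/\theta$ for $a\in S$ and $\tilde y_a=-1$ otherwise. Under Prange's rule, the events $a\in S$ are independent given $y$. Each has probability $2\theta/(1+\theta)$ if $y_a=1$, and probability $0$ otherwise. Thus $\mathbb E[\tilde y_a\mid y]=y_a$, and so
$$\mathbb E[q(S)\mid y]=Q(y).$$
On the cube, $h^{i+1}$ is a sum of $n^{i+1}$ multilinear monomials of degree at most $i+1$. Therefore
$$|q(S)|\le\frac n\theta\sum_{i\le\ell}\frac{(2n)^i}{i!}\le n\,\theta^{-2\ell-1}e^{2n\theta^2}=:\frac1\epsilon .$$

Define a nonnegative measure on pairs $(S,y)$ as the sum of two parts:

* Prange's law, reweighted by $1+\epsilon q(S)$;
* a mass $\epsilon\rho(y)P_n(y)$ at $([n],y)$, for each $y$.

This measure has property 1. Its $y$-marginal is
$$P'(y)=P_n(y)\big(1-\epsilon he^{-\beta h}\big)=P_n(y)-\epsilon\Lambda2^{-n}h.$$
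The correction is odd, so the total mass is one and property 2 holds.

We have $\mathbb E_{P'}h=n\theta-\epsilon\Lambda n$. On the first part of the measure, $|S|$ and $h$ have the same integral. On the second part, $|S|-h\le2n$. By (3.1),
$$\mathbb E|S|\le n\theta-\epsilon\Lambda n/2.$$
Also $\Pr(S=\emptyset)\le2(1-\theta)^n$. So $\Delta\ge\epsilon\Lambda n/2-2(1-\theta)^n$, and substituting the values of $\epsilon$ and $\ell$ proves the lemma. ∎

**Remark 3.5.** Every star scheme has $\Delta\le2n^2e^\beta\Lambda$. Indeed, given $(S,y_S)$, the sum $h$ is a simple random walk started at a point of modulus at most $|S|$. By unimodality,
$$\mathbb E\big[|h|\,\big|\,S,y_S\big]\le|S|+2n^2\Pr(|h|\le1\mid S,y_S).$$
By property 2, $|h|$ has the same law under $P'$ as under $P_n$. Averaging gives $n\theta\le\mathbb E|S|+2n^2e^\beta\Lambda$, as claimed. So for $n\theta^2\gg\ln n$, the exponent in Lemma 3.4 is optimal up to a factor $O(\ln(1/\theta))$.

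### 3.3 A Strict Improvement for Every $k$ and $D$

Call a nonempty set of rows with sum zero a *dependency*, and put $\operatorname{cork}(S)=|S|-\operatorname{rank}B_S$. We will repeatedly use three properties of the construction.

* Given the traces, the sets $e_a\cap V$ are independent uniform subsets of $V$ of the required sizes, and they are independent of $S$.
* A vertex of $U$ is a center with probability tending to
$$p=\operatorname{Poi}_D(n)(1-\eta)^{(k-1)n},\qquad \operatorname{Poi}_D(n)=e^{-D}D^n/n!.$$
* Resampling one support, or one random choice made in step 1, changes a bounded number of selected rows. So the corank and the row counts below have variance $O(N)$.

**Lemma 3.6.** Let $k\ge3$, $D\ge k$ and $\delta_0=1/(200kD^2)$. W.h.p. every dependency of $B$ contains at least $\delta_0N$ outer clauses.

*Proof.* A dependency of $t$ rows has $kt$ even and covers at most $s=kt/2$ vertices. Put $x=kt/N$. For $t\le2\delta_0N$, the expected number of such dependencies is at most
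$$\binom Mt\binom Ns\Big(\frac sN\Big)^{kt}\le\Big[\frac{eD}x\Big(\frac{ex}2\Big)^{k/2}\Big]^t\le(5D\sqrt x)^t\le2^{-t}.$$
For fixed $t$ the bound $(5D\sqrt x)^t$ tends to zero, so the sum over $t\le2\delta_0N$ is $o(1)$. Moreover, w.h.p. at most $(\eta D+o(1))N<\delta_0N$ clauses are not outer. ∎

For $\theta<\theta^+\le1$, let $S^+$ be drawn like $S$, except that outer clauses are selected with probability $\theta^+$.

**Lemma 3.7.** If $\operatorname{cork}(S^+)/N\to0$ in probability, then $B_S$ has full row rank w.h.p.

*Proof.* Obtain $S$ from $S^+$ by keeping each outer clause with probability $\theta/\theta^+$. W.h.p. $S^+$ contains at most $2^{o(N)}$ dependencies. By Lemma 3.6, each survives with probability at most $(\theta/\theta^+)^{\delta_0N}$. A union bound finishes the proof. ∎

The next argument follows the pattern of enhancement arguments in percolation [AG91].

*Proof of Theorem 2.2(a).* Put $\theta_*=K_*(k)/D<1$. Prange's rule handles $\theta<\theta_*$. So let
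$$\theta_*\le\theta<\theta^+=\theta_*+\xi,$$
with $\xi>0$ small. Use Lemma 3.3 with $n=3$, $m=1$ and $\epsilon=\theta^2(1-\theta)$. The polynomial is $2u-3u^2+u^3$. Relative to Prange's rule, each of the three pairs loses probability $\epsilon$, and the full star gains probability $\epsilon$.

For $0\le i\le|U|$, let $S_i$ be drawn like $S^+$, except that the centers $u>i$ use Prange's rule. Put $\kappa_i=\mathbb E\operatorname{cork}(S_i)$. By Lemma 3.7 and Proposition 3.2, it suffices to prove $\kappa_{|U|}=o(N)$.

*Switching one star.* Suppose $i$ is a center. Let $S'$ be the set of selected clauses outside its star, and let $W$ be their row space. The star consists of the sets $\{i\}\cup A_j$, $j=1,2,3$. The $A_j$ are independent uniform $(k-1)$-subsets of $V$, independent of $W$. Write $A\equiv A'$ if $\mathbf 1_A+\mathbf 1_{A'}\in W$.

No vector of $W$ involves coordinate $i$, so a dependency uses zero or two rows of the star. Selecting $T\subseteq\{1,2,3\}$ therefore raises the corank by $|T|$ minus the number of classes among $(A_j)_{j\in T}$. The switch changes the expected increase by
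$$\epsilon\big[(3-\#\text{classes})-\#\text{equivalent pairs}\big].$$
This equals $-\epsilon$ if there is one class, and $0$ otherwise. Hence
$$\kappa_{i-1}-\kappa_i=\epsilon\Pr(i\text{ is a center},\ A_1\equiv A_2\equiv A_3)\ge0. \tag{3.2}$$

Let $r(W)$ be the probability that a fresh uniform $k$-subset of $V$ lies in $W$. Fixing one element of that subset shows that some class has probability at least $r(W)-o(1)$. Therefore
$$\Pr(A_1\equiv A_2\equiv A_3\mid W)\ge r(W)^3-o(1). \tag{3.3}$$

*Linear corank makes every switch useful.* Suppose $\kappa_{|U|}=\Omega(N)$ along a subsequence. By (3.2), the same bound holds for every $\kappa_i$. By the variance bound, $S'$ then contains a dependency w.h.p., uniformly in $i$ and conditionally on $i$ being a center. By Lemma 3.6, at least $\delta_0N$ outer clauses $a\in S'$ lie in the span of $S'\setminus\{a\}$.

Given the traces, the selections and all other supports, an outer clause $a\in S'$ has this property with probability $r(\operatorname{span}(S'\setminus\{a\}))$. This is at most $r(W)$. Summing over $a$ gives
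$$M\,\mathbb E[r(W)\mid i\text{ is a center}]\ge(\delta_0-o(1))N.$$
Now (3.2), (3.3) and Jensen's inequality yield
$$\kappa_0\ge\big(\eta\,p\,\epsilon\,(\delta_0k/D)^3-o(1)\big)N. \tag{3.4}$$

On the other hand, $S_0$ can be coupled to contain an independent selection at rate $\theta_*-\xi$, with at most $2\xi M$ further rows in expectation. The smaller selection has full row rank w.h.p., so $\kappa_0\le2\xi M+o(N)$. The constant in (3.4) stays bounded away from zero as $\xi\to0$. For small $\xi=\xi(k,D)$ this is a contradiction. ∎

### 3.4 Crossing the Rank Barrier

For large $k$, a first moment bound in the style of Calkin [Cal97] turns a local saving into an explicit threshold.

**Proposition 3.8.** Let $k$ exceed an absolute constant, and let $D\ge k$ and $1\le n\le D$. Take an $n$-star scheme with saving $\Delta\ge0$. Then $B_S$ has full row rank w.h.p., provided that
$$\frac{D\theta}k\le1+\frac\eta2\operatorname{Poi}_D(n)\,\Delta-e^{-D\theta}-40e^{-k}. \tag{3.5}$$

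*Proof.* Let $\mathcal Z$ be the vector space of subsets of $S^+$ whose traces sum to zero. Let $s_u$ count the selected clauses with trace $\{u\}$. The traces have rank at least $\#\{u:s_u>0\}$, so
$$\dim\mathcal Z\le\#\{a\in S^+:|e_a\cap U|\ne1\}+\sum_{u\in U}(s_u-1)_+ .$$
If Prange's rule at rate $\theta$ were used everywhere, the right side would have mean
$$\theta M-|U|+|U|e^{-D\theta(1-\eta)^{k-1}}+o(N)\le\theta M-|U|+Ne^{-D\theta}+o(N).$$
Using the scheme lowers this mean by at least $\Delta$ per center, and $p\ge\frac12\operatorname{Poi}_D(n)$. Choose $\theta^+$ close enough to $\theta$. Then (3.5) and concentration give, w.h.p.,
$$\dim\mathcal Z\le(1-30e^{-k})|V|. \tag{3.6}$$

Choose a basis for the span of the selected traces greedily, considering traces of size at least two first. Let $I$ be the set of selected clauses outside this basis. Then $|I|=\dim\mathcal Z$, and $T\mapsto T\cap I$ is a bijection from $\mathcal Z$ to the subsets of $I$.

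A clause of $I$ with trace of size at least two belongs to a zero-sum family of such traces. The incidence graph of that family has minimum degree at least two. So the clause lies in a component of the trace hypergraph that contains a cycle. This hypergraph is subcritical, since its branching number is at most $\eta kD<1$. Hence w.h.p. only $o(N)$ clauses of $I$ have traces of size at least two.

Condition on traces and selections for which this and (3.6) hold. For $x\in\{\pm1\}^V$, put
$$\varphi_a(x)=\mathbb E\prod_{i\in e_a\cap V}x_i,\qquad R=\Big|\sum_ix_i\Big|\Big/|V|.$$
For all but $o(N)$ clauses $a\in I$ we have $|\varphi_a(x)|\le R^{k-1}+O(1/N)$. Fourier inversion gives
$$\mathbb E\,2^{\operatorname{cork}(S^+)}=2^{-|V|}\sum_x\sum_{T\in\mathcal Z}\prod_{a\in T}\varphi_a(x)\le2^{-|V|}\sum_x\prod_{a\in I}\big(1+|\varphi_a(x)|\big).$$
This is at most $e^{o(N)}$ provided that, for all $R\in[0,1]$,
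$$(1-30e^{-k})\ln(1+R^{k-1})\le\mathcal I(R):=\ln2-\operatorname{Ent}\big(\tfrac{1-R}2\big), \tag{3.7}$$
where $\operatorname{Ent}$ is binary entropy in nats.

To check (3.7), put $l=k-1$ and $R=1-2u$. If $R^{l-2}\le\frac12$, then $\ln(1+R^l)\le R^2/2\le\mathcal I(R)$.

Otherwise, for large $k$ we have $lu\le0.4$ and $\ln(1+R^l)\ge\frac14$. Moreover,
$$\ln(1+R^l)\le\ln2-\tfrac12(1-R^l)\le\ln2-lu(1-lu),$$
so
$$\ln(1+R^l)-\mathcal I(R)\le u\big[\ln(e/u)-l(1-lu)\big].$$
For $u\ge l^{-2}$ the right side is negative. For $u<l^{-2}$ it is at most
$$\sup_{u>0}u\big[\ln(e/u)-(l-1)\big]=e^{2-k}<\tfrac{30}4e^{-k}.$$
This proves (3.7). By Markov's inequality $\operatorname{cork}(S^+)=o(N)$ in probability, and Lemma 3.7 applies. ∎

*Proof of Theorem 2.2(b).* We may assume $c<1$ and $D\theta\ge K_*(k)$. In this proof $o(\cdot)$ refers to $k\to\infty$. We have
$$\lambda:=D\theta=k(1+o(1)),\qquad \lambda':=D-\lambda\ge(\alpha-1-o(1))k.$$
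Choose $\tau$ with $1-c<\tau<\min\{\frac13,\frac{\alpha-1}{2\alpha-1}\}$. Put $m=\lfloor\tau k\rfloor$ and $n=m+\lfloor\lambda'\rfloor$, so that $2m+1\le n\le D$. For $m\le j\le2m$,
$$\frac{b_{j+1}}{b_j}=\frac{(n-j)\lambda}{(j+1)\lambda'}\ge\frac{1-\tau/(\alpha-1)}{2\tau}-o(1)>1.$$
Thus Lemma 3.3 allows $\epsilon=b_m/(2\cdot3^m)$. By Stirling's formula and $\lambda'\le k^2$,
$$\operatorname{Poi}_D(n)\,\epsilon=\frac{\operatorname{Poi}_\lambda(m)\operatorname{Poi}_{\lambda'}(\lfloor\lambda'\rfloor)}{2\cdot3^m}=\exp\Big[k\Big(-1+\tau\ln\frac e{3\tau}\Big)+o(k)\Big]\ge e^{-(1-\tau)k-o(k)}.$$
Also $\operatorname{Poi}_D(n)(1-\theta)^n\le e^{-\lambda}$ and $\eta\ge k^{-7}/400$. The right side of (3.5) is therefore at least $1+e^{-(1-\tau)k-o(k)}$, which exceeds $1+e^{-ck}$ for large $k$. Propositions 3.8 and 3.2 finish the proof. ∎

*Proof of Theorem 2.2(c).* Put $G=(k^2/D+\ln k)\ln(D/k)$. First suppose $D\ge\alpha_0k$, where $\alpha_0\ge4$ is an absolute constant chosen below. We may assume $k/2\le D\theta\le2k$. Lemma 3.4 with $n=\lfloor D\rfloor$ gives
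$$\Delta\ge e^{-8C_0G}-4e^{-k/2}.$$
For large $k$ we also have $\frac\eta2\operatorname{Poi}_D(n)\ge k^{-9}\ge e^{-9G}$.

Let $C_1=8C_0+9$. Since $G\le k(\ln\alpha_0)/\alpha_0+\ln^2k$, we can fix $\alpha_0$ so that $C_1G\le k/4$ for all large $k$. Then $\Delta>0$, and the right side of (3.5) is at least
$$1+e^{-C_1G}-O(e^{-k/2})\ge1+e^{-(C_1+1)G}.$$

For $2k\le D\le\alpha_0k$ we have $G\ge k(\ln2)/\alpha_0$. The claim then follows from part (b) after enlarging $C$. ∎

## 4 Hardness of Sampling at All Low Temperatures

We show that no low-energy configuration can follow a slowly changing instance by small steps. This is an ensemble multi-overlap gap argument of the kind developed in [GS14, Wei22, BH22]. Single-clause stability permits occasional large steps, and we remove these by a positive-correlation argument as in [HS25].

Let $R(z,z')=z\cdot z'/N$ and $E_0=0.6\sqrt{k/D}$. Call $z$ *good* for $H$ if $-H(z)\ge E_0M$.

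### 4.1 Good Configurations Cannot Be Followed

**Lemma 4.1.** There is $c_1=c_1(k,D)>0$ such that, for large $N$ and all $\beta\in[\sqrt{k/(2D)},\infty]$,
$$\mathbb E\,\mu_{\beta,H}(\text{not good})\le e^{-c_1N}.$$

*Proof.* The Gibbs law of $-H$ is stochastically increasing in $\beta$, so we may take $\beta=\sqrt{k/(2D)}$. By concavity,
$$\theta\ge\sqrt{k/D}\,\tanh(1/\sqrt2)>E_0.$$
For fixed $z$, tilting by $e^{-\beta H(z)}$ makes the $f_a(z)$ independent signs of mean $\theta$. Hoeffding's inequality then gives, for some $c'>0$,
$$\mathbb E\sum_{z\text{ not good}}e^{-\beta H(z)}\le e^{-c'N}\mathbb EZ.$$
At this temperature $\mathbb E\ln Z=\ln\mathbb EZ+o(N)$ [ZSSJ26, Lemma 5.2]. By McDiarmid's inequality, $Z\ge e^{-c'N/2}\mathbb EZ$ except with probability $e^{-\Omega(N)}$. Dividing proves the lemma. ∎

Let $H_0\sim\mathbb G_{\rm ER}(N,k,D)$ and $T=500M$. Obtain $H_{t+1}$ from $H_t$ by resampling a uniformly chosen clause. A *trail* is a finite sequence of pairs $(t,z)$, with $z$ good for $H_t$, that starts at $t=0$ and ends at $t=T$. Each step must raise $t$ by $0$ or $1$ and move $z$ by Hamming distance at most $N/(2k)$.

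**Lemma 4.2.** For $k\ge k_0$ and $D\ge k$ there is $c_2>0$ such that, for large $N$, a trail exists with probability at most $e^{-c_2N}$.

*Proof.* Given a trail, let $(t_1,z^1)$ be its first element. After choosing $i<100$ elements, choose the first later element $(t,z)$ for which at least one of the following holds:

* $t=t_i+5M$;
* $z$ is at distance at least $5N/(2k)$ from all of $\pm z^1,\dots,\pm z^i$.

Such an element exists because $t_i\le5M(i-1)$. The resulting tuple has two properties.

1. Each $z^i$ with $i>1$ is within distance $3N/k$ of some $\pm z^j$ with $j<i$.
2. For all $j<i$, either $t_i-t_j\ge5M$ or $|R(z^i,z^j)|\le1-5/k$.

For $k_0$ large, the number of tuples with property 1 is at most
$$2^Ne^{100N\operatorname{Ent}(3/k)+o(N)}\le e^{0.7N}.$$

Since $e^{-5}<0.007$, McDiarmid's inequality shows that, except with probability $e^{-\Omega(N)}$, every window of $5M$ steps misses at most $0.01M$ clause indices. Condition on a sequence of resampled indices for which this holds.

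Fix a tuple with property 2. Put $X_a=\sum_if_a^{(t_i)}(z^i)$, where $f_a^{(t)}$ is clause $a$ of $H_t$. The $X_a$ are independent, centered, and bounded by $100$ in modulus. Two summands of $X_a$ are uncorrelated if $a$ was resampled between their times. Otherwise their correlation is $R(z^i,z^j)^k+O(1/N)$. By property 2,
$$\sum_a\operatorname{Var}X_a\le M(100+100^2\cdot0.01)=200M.$$
If every $z^i$ is good for $H_{t_i}$, then $\sum_aX_a\ge100E_0M$. By Bernstein's inequality, this has probability at most
$$\exp\Big(-\frac{E_0^2M}{0.04+2E_0/3}\Big)\le\exp\Big(-\frac{0.36N-O(1)}{0.44}\Big)\le e^{-0.8N}.$$
A union bound over the tuples completes the proof. ∎

### 4.2 Disorder Chaos and Slow Mixing (Proof of Theorem 2.3)

*Disorder chaos.* For each unordered pair of instances differing in one clause, fix a $W_1$-optimal coupling of their Gibbs measures. Draw $z_0\sim\mu_{\beta,H_0}$, and move $z_t$ by these couplings as the instance changes. Then $(H_t,z_t)$ is a stationary reversible Markov chain.

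Call a step *bad* if either endpoint is not good, or if $z$ moves by more than $N/(2k)$. The mean Hamming length of a step is $N\omega_N/2$. By Lemma 4.1, a step is bad with probability
$$p_{\rm bad}\le k\omega_N+2e^{-c_1N}.$$
Let $\mathcal K$ be the transition operator with the bad steps removed. It is self-adjoint with respect to the stationary law. Since $T$ is even, the spectral theorem and Jensen's inequality give
$$\Pr(\text{no bad step})=\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T=(1-p_{\rm bad})^T.$$
A run with no bad step is a trail. So $(1-p_{\rm bad})^{500M}\le e^{-c_2N}$, which bounds $\liminf\omega_N$ below by a positive constant depending only on $k$ and $D$. The claim about stable algorithms follows from (2.1).

*Slow mixing.* Let $\beta<\infty$ and $\mu=\mu_{\beta,H}$. Write $\mathcal Q(A,A^c)$ for the stationary flow of Glauber dynamics out of $A$, and put
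$$\Phi(H)=\min_A\frac{\mathcal Q(A,A^c)}{\mu(A)\mu(A^c)},$$
where $A$ ranges over nonempty proper subsets of the cube. The mixing time is at least $1/(4\Phi)$. Changing one clause changes $\ln\Phi$ by $O(\beta)$. By McDiarmid's inequality, it suffices to show that $\mathbb E\ln\Phi\le-c_1N/4$ for all large $N$.

Suppose this fails along a subsequence. By McDiarmid's inequality and Lemma 4.1, w.h.p. every $t\le T$ satisfies
$$\Phi(H_t)\ge e^{-c_1N/3},\qquad \mu_{\beta,H_t}(\text{not good})\le e^{-c_1N/2}.$$
Let $A$ be a union of connected components of the good set of $H_t$, under single spin flips. All flow out of $A$ enters configurations that are not good. Hence $\mu(A)\mu(A^c)\le e^{-c_1N/6}$ for $\mu=\mu_{\beta,H_t}$.

Adding components one at a time, we find a single component $K_t$ of mass $1-o(1)$. Consecutive Gibbs measures have density ratio at most $e^{4\beta}$, so $K_t\cap K_{t+1}\ne\emptyset$. A trail therefore exists w.h.p., contradicting Lemma 4.2. ∎

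## 5 Disorder Chaos Beyond the Static Transition

Throughout this section $k$ is even and $0<\beta<\infty$. We assume $\omega_N\to0$ and deduce $\beta\le\beta_{\rm RSB}$. We first show that the Gibbs measure consists of a single state up to a global flip. The cavity method then bounds the free energy below by the replica-symmetric functional. Finally, we show that this is possible only at the annealed value.

### 5.1 Absence of Chaos Forces a Single State

Let $\mu$ be the Gibbs measure of the first $M-1$ clauses. Brackets $\langle\cdot\rangle$ denote averages over independent samples from $\mu$.

**Lemma 5.1.** Suppose $\omega_N\to0$. There are a vector $m\in[-1,1]^N$ and a map $z\mapsto\tilde z\in\{z,-z\}$, both depending on $\mu$, with the following property. Fix $K$ and $r$, let $\nu\le K\mu$ be a probability measure, and let $i_1,\dots,i_r$ be fresh uniform indices. Then the law of $(\tilde z_{i_1},\dots,\tilde z_{i_r})$ under $\nu$ is within $o(1)$, in expected total variation, of the product law with means $m_{i_1},\dots,m_{i_r}$.

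*Proof.* We first show that $R^2$ concentrates. For a fresh clause $f$, let $\mu^f\propto(1+\theta f)\mu$. Comparing both $\mu^f$ and $\mu^{-f}$ with an independent $\mu^{f'}$ gives $\mathbb E\,W_1(\mu^f,\mu^{-f})\le2\omega_N$. For any function $\phi$,
$$\mu^f(\phi)-\mu^{-f}(\phi)=\frac{2\theta\operatorname{Cov}_\mu(\phi,f)}{1-\theta^2\langle f\rangle^2}.$$

Put $g(z)=\langle R(z,\cdot)^k\rangle$ and
$$\Gamma(z,z')=R(z,z')^k-g(z)-g(z')+\langle g\rangle.$$
The function $\phi_f(z)=\langle\Gamma(z,\cdot)f(\cdot)\rangle$ has mean zero and is $2k$-Lipschitz. Since $\mathbb E_ff(z)f(z')=R(z,z')^k+O(1/N)$, we have
$$\mathbb E_f\operatorname{Cov}_\mu(\phi_f,f)=\langle\Gamma^2\rangle+O(1/N).$$
It follows that $\mathbb E\langle\Gamma^2\rangle\le2k\omega_N/\theta+O(1/N)\to0$.

If $X,X'$ are i.i.d. unit vectors with covariance $\Sigma$, then
$$\|\Sigma\|_{\rm HS}^2\le\operatorname{Var}(X\cdot X')\le\|\Sigma\|_{\rm HS}^2+2\|\Sigma\|_{\rm HS}. \tag{5.1}$$
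Let $x=z/\sqrt N$. For $X=x^{\otimes k}$ we have $\|\Sigma\|_{\rm HS}^2=\langle\Gamma^2\rangle$, so the Gibbs variance of $R^k$ tends to zero in probability. Because $k$ is even, $\xi:=\operatorname{Var}(R^2)^{1/2}$ also tends to zero in probability.

We now remove the global sign. By (5.1) with $X=x^{\otimes2}$,
$$\operatorname{Var}\big((v\cdot x)(v'\cdot x)\big)\le\xi\quad\text{for all unit vectors }v,v'.$$
Let $\lambda_1\ge\lambda_2$ be the top two eigenvalues of $\langle xx^T\rangle$, with orthonormal eigenvectors $v_1,v_2$. Then $\langle|(v_1\cdot x)^2-\lambda_1|\rangle\le\sqrt\xi$, and
$$\lambda_2^2\le\lambda_1\lambda_2\le\langle(v_1\cdot x)^2(v_2\cdot x)^2\rangle+\sqrt\xi\le\xi+\sqrt\xi.$$

Choose $\tilde z\in\{\pm z\}$ with $v_1\cdot\tilde z\ge0$. Put $m=\langle\tilde z\rangle$ and $w=(\tilde z-m)/\sqrt N$. The variance of $w$ along $v_1$ is at most
$$\big\langle(|v_1\cdot x|-\sqrt{\lambda_1})^2\big\rangle\le\sqrt\xi.$$
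Along any unit vector orthogonal to $v_1$ it is at most $\lambda_2$. Hence $\|\langle ww^T\rangle\|_{\rm op}\to0$ in probability.

Since $\|w\|_2\le2$, for each $s\ge1$ we get
$$\mathbb E_{i_1,\dots,i_s}\Big[\nu\Big(\prod_{j\le s}(\tilde z_{i_j}-m_{i_j})\Big)\Big]^2=\nu^{\otimes2}\big[(w\cdot w')^s\big]\le4^{s-1}\big(4K\|\langle ww^T\rangle\|_{\rm op}\big)^{1/2}.$$
So all centered multilinear moments tend to zero in mean. Expanding the indicator of a spin pattern in these moments proves the lemma. ∎

### 5.2 The Replica-Symmetric Functional

Let $\pi$ be a law on $[0,1]$. Take independent variables $d\sim\operatorname{Poisson}(D)$, uniform signs $J_a$, and $m_{aj}\sim\pi$. Define
$$Z_{\rm v}=\frac12\sum_{\sigma=\pm1}\prod_{a=1}^d\Big(1+\theta\sigma J_a\prod_{j=1}^{k-1}m_{aj}\Big),\qquad Z_{\rm c}=1+\theta J_0\prod_{j=1}^km_{0j}.$$
For $y\in(0,1)$, set
$$\mathcal B(\pi)=\mathbb E\ln Z_{\rm v}-\frac{D(k-1)}k\,\mathbb E\ln Z_{\rm c},$$
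$$\mathcal B_y(\pi)=\frac1y\,\mathbb E\ln\mathbb E_JZ_{\rm v}^y-\frac{D(k-1)}{ky}\,\mathbb E\ln\mathbb E_JZ_{\rm c}^y.$$
The functional $\mathcal B$ is weakly continuous, so it attains its minimum. Also $\mathcal B(\delta_0)=0$, where $\delta_0$ now denotes the point mass at zero.

Let $F(N,M)=\mathbb E\ln(Z/\mathbb EZ)$ for the model with $N$ spins and $M$ clauses. Extend it piecewise linearly in $M$, and put $F_N=F(N,ND/k)$.

We use the one-step bound of Franz and Leone [FL03], in the form given by Panchenko and Talagrand [PT04, Theorem 3]. For even $k$, any $\pi$ carried by $[0,1)$, and any $y\in(0,1)$,
$$\limsup_NF_N/N\le\mathcal B_y(\pi). \tag{5.2}$$
This is their bound with the random trial law $\frac12(\delta_{\tanh^{-1}m}+\delta_{-\tanh^{-1}m})$, where $m\sim\pi$. Their model has a Poisson number of clauses and allows repeated indices, which changes $F_N$ by $o(N)$.

The next lemma is the Aizenman–Sims–Starr cavity computation [ASS03].

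**Lemma 5.2.** If $\omega_N\to0$, then $\liminf_NF_N/N\ge\min_\pi\mathcal B(\pi)$.

*Proof.* Evaluate $Z_{\rm v}$ and $Z_{\rm c}$ at the random empirical law $\pi_N$ of the $|m_i|$ from Lemma 5.1. For each fixed integer $j$, the Gibbs measure with $M+j$ clauses has bounded density with respect to $\mu$. A fresh clause is invariant under $z\mapsto-z$, so we may evaluate it at $\tilde z$. Lemma 5.1 gives
$$F(N,M+j+1)-F(N,M+j)=\mathbb E\ln Z_{\rm c}+o(1).$$

Now take $N+1$ spins and $M'=M+O(1)$ clauses. The number $d$ of clauses containing the new spin is asymptotically Poisson with mean $D$. After averaging over that spin, the product of their weights is again invariant under $z\mapsto-z$. Hence
$$F(N+1,M')=\mathbb E\,F(N,M'-d)+\mathbb E\ln Z_{\rm v}+o(1).$$
Large values of $d$ are negligible, because all increments are $O(1+d)$. Combining the two displays gives
$$F_{N+1}-F_N=\mathbb E\ln Z_{\rm v}+\Big(\frac Dk-D\Big)\mathbb E\ln Z_{\rm c}+o(1)=\mathbb E\,\mathcal B(\pi_N)+o(1).$$
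Summing over $N$ proves the lemma. ∎

**Lemma 5.3.** If $\pi\ne\delta_0$ minimizes $\mathcal B$, then $\pi$ is carried by $[0,1)$, and $\mathcal B_y(\pi)<\mathcal B(\pi)$ for all small $y>0$.

*Proof.* Put $h_a=\tanh^{-1}(\theta\prod_{j<k}m_{aj})$, and let $\pi'$ be the law of $|\tanh\sum_{a=1}^dJ_ah_a|$. Let $q_p$ and $q_p'$ be the $2p$-th moments of $\pi$ and $\pi'$. We have
$$\mathbb E_J\ln(1+Ju)=-\sum_{p\ge1}\frac{u^{2p}}{2p}.$$
Using this, and differentiating the Poisson intensity in $Z_{\rm v}$, we find
$$\frac{\partial}{\partial s}\mathcal B\big(\pi+s(\pi'-\pi)\big)\Big|_{s=0}=-D(k-1)\sum_{p\ge1}\frac{\theta^{2p}}{2p}\,q_p^{k-2}(q_p'-q_p)^2.$$
At a minimizer this derivative is nonnegative. Every $q_p$ is positive, so $q'_p=q_p$ for all $p$. Hence $\pi'=\pi$, and in particular $\pi$ has no atom at $1$.

Since $|\ln Z_{\rm v}|=O(d)$, the cumulant expansion gives
$$\mathcal B_y(\pi)=\mathcal B(\pi)+\frac y2\Big[\mathbb E\operatorname{Var}_J\ln Z_{\rm v}-\frac{D(k-1)}k\,v\Big]+O(y^2), \tag{5.3}$$
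where
$$v=\mathbb E\operatorname{Var}_J\ln Z_{\rm c}=\mathbb E\Big[\tanh^{-1}\Big(\theta\prod_{j\le k}m_{0j}\Big)\Big]^2>0.$$

Expand
$$X=\ln Z_{\rm v}=\ln\cosh\Big(\sum_aJ_ah_a\Big)-\sum_a\ln\cosh h_a$$
in the Fourier basis of $(J_1,\dots,J_d)$. Half the difference between the values of $X$ at $J_a=1$ and $J_a=-1$ is
$$\tanh^{-1}\Big(\tanh h_a\cdot\tanh\sum_{b\ne a}J_bh_b\Big).$$
The Poisson size-bias identity and $\pi'=\pi$ therefore give
$$\mathbb E\sum_T|T|\,\widehat X_T^2=Dv.$$
The function $X$ is even in $J$, so only sets of even size contribute. Thus
$$\mathbb E\operatorname{Var}_JX\le\frac{Dv}2-\mathbb E\sum_{|T|\ge4}\widehat X_T^2.$$

The last expectation is positive. Indeed, if $d=4$ and every $h_a$ equals $h>0$, then
$$\widehat X_{\{1,2,3,4\}}=\frac18\ln\frac{\cosh4h}{\cosh^42h}\ne0.$$
Take $h$ to be a positive point in the support of $h_a$. By continuity, this coefficient is nonzero with positive probability.

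Since $\frac12\le\frac{k-1}k$, the bracket in (5.3) is negative. ∎

### 5.3 Proof of Theorem 2.4

Suppose $\omega_N\to0$, and let $\pi$ minimize $\mathcal B$. If $\pi\ne\delta_0$, then Lemma 5.2, (5.2) and Lemma 5.3 give, for small $y$,
$$\mathcal B(\pi)\le\liminf_NF_N/N\le\mathcal B_y(\pi)<\mathcal B(\pi),$$
which is impossible. So $\min\mathcal B=0$. Jensen's inequality gives $F_N\le0$, and Lemma 5.2 then gives $F_N/N\to0$.

It remains to pass to smaller inverse temperatures. Let $\zeta$ be the Gibbs mean of $\prod_{i\in e_1}z_i$ in the system without clause 1. Averaging over $J_1$ gives
$$\partial_\beta F(N,M)=M\theta\Big(\mathbb E\frac{1-\zeta^2}{1-\theta^2\zeta^2}-1\Big)\le0.$$
Hence $F_N/N\to0$ at every smaller inverse temperature as well, so $\beta\le\beta_{\rm RSB}$. This proves $\limsup_N\omega_N>0$ for $\beta>\beta_{\rm RSB}$. The claim about stable algorithms follows from (2.1). ∎
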